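# A Cubic Lower Bound on the Projection Dimension for Wasserstein Two-sample Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected Wasserstein test compares two distributions in the $k$-dimensional subspace where they differ most. We ask how large $k$ must be for this subspace to show every difference that another rotation-invariant test can find. We require the competing test to keep its power when a little mass is deleted and the rest is slightly moved. For data on the unit sphere and sample sizes $n\le m$, the answer is of order $nm^2$. The lower bound is a detectable pair whose projected distance is $O(\sqrt{k/(nm^2)})$ for every $k$, even with kernel projections. Principal components attain the matching upper bound. If the competitor must also tolerate arbitrary outliers and $n=m$, the required dimension lies between $n^{9/4}$ and $n^{5/2}$.

## I. Introduction

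A two-sample test receives $n$ observations from $\mu$ and $m$ observations from $\nu$, and decides between $H_0:\mu=\nu$ and $H_1:\mu\ne\nu$. Many non-parametric tests compute a distance between the empirical distributions, such as the maximum mean discrepancy (MMD) [2] or the Wasserstein distance [3]. The empirical Wasserstein distance converges slowly in high dimensions.

Wang, Gao, and Xie [1] address this by maximizing the Wasserstein distance over $k$-dimensional orthogonal projections. Their threshold has no explicit dependence on the ambient dimension, and the maximizing projection displays how the distributions differ. Both their power guarantee and this interpretation need the projected distance between the populations to be large. They leave the choice of $k$ open.

We study this choice by comparison with other tests. Suppose that some rotation-invariant test distinguishes $\mu$ from $\nu$ without relying on rare events or very precise measurements. How large must $k$ be for the projected distance to stay bounded away from zero?

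There are two natural guesses when $n=m$. The pooled sample spans at most $2n$ dimensions, which suggests $k\asymp n$. A collision argument suggests $k\asymp n^2$: uniform distributions on two disjoint sets of $K$ orthonormal vectors can be distinguished once $n\gg\sqrt K$, and their projected distance is $O(\sqrt{k/K})$. Both guesses are too small. Our contributions are the following.

- We construct a detectable pair whose projected distance vanishes whenever $k=o(nm^2)$. Kernel projections do not help.
- We show that $O(nm^2)$ principal components always suffice. In the worst case, optimizing the projection therefore saves only a constant factor in $k$.
- For competitors that keep their power over whole Wasserstein balls, we prove a lower bound of order $n^{9/4}$ and an upper bound of order $n^{5/2}$.

### A. Related Work

Projection-based transport distances were studied in [4]–[6]. Boedihardjo [7] improved the dimension-free rate of [1], and kernel versions appear in [8], [9]. Recent tests based on projected and sliced distances include [10], [11]. Comparisons with the full Wasserstein distance, such as [4], [12], depend on the ambient dimension. We know of no earlier result that determines the required $k$ from the sample size of an arbitrary competing test. The closest benchmark is the collision example above, which is standard in discrete closeness testing [13].

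Our two notions of reliability draw on trimming [16] and Wasserstein uncertainty sets [17]. Several proof ideas also come from earlier work. Our tests remove heavy directions, a linear form of flattening [15] that we analyze as in adaptive sampling [18]. A uniform bound on random edges follows the max-norm argument of [19]. The proof of Theorem 4 adapts the heavy elements of [13], finite exchangeability [20], and information percolation [21]. The exponent three also appears, for a different reason, when Wishart and Gaussian matrices are compared [22].

## II. Problem Setup

Let $\mu$ and $\nu$ be distributions on the unit sphere of $\mathbb R^d$. We observe independent i.i.d. samples $x^n$ and $y^m$, with $n\le m$. Denote by $W$ the Euclidean $1$-Wasserstein distance and by $\#$ the push-forward. Unless stated otherwise, $c$ and $C$ are positive universal constants.

**Definition 1** (Projected Wasserstein Distance [1]).
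$$\mathcal PW_k(\mu,\nu)=\max_{A^{\mathrm T}A=I_k}W(A^{\mathrm T}\#\mu,\,A^{\mathrm T}\#\nu).$$

Our lower bounds also cover nonlinear projections. Consider a kernel
$$\kappa(x,y)=\sum_{j\ge0}c_j\langle x,y\rangle^j,\qquad c_j\ge0,\quad \sum_jc_j\le1,\tag{1}$$
with feature map $\Phi$. We write $\mathcal PW_k^\kappa(\mu,\nu)$ for the projected distance between $\Phi\#\mu$ and $\Phi\#\nu$. The linear kernel recovers Definition 1. On the sphere, (1) includes Gaussian kernels of every bandwidth.

A test maps $(\mathbb R^d)^{n+m}$ to a rejection probability. It is *valid* if its type-I error is at most $1/4$ under every common distribution on $\mathbb R^d$. It is *invariant* if it depends only on the Gram matrix of the pooled sample. The test of [1], the Wasserstein test, and Gaussian MMD tests are all invariant, as are their permutation versions.

A test can distinguish two arbitrarily close point masses, or detect an event of probability of order $1/n$. In both cases $W$ itself is tiny. The next definitions exclude these two effects.

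**Definition 2** (Distortion). A distribution $\mu'$ on $\mathbb R^d$ is an *$\epsilon$-distortion* of $\mu$ if there are a distribution $\mu_0\le\mu/(1-\epsilon)$ and a coupling of $X\sim\mu_0$ and $X'\sim\mu'$ with $\|X-X'\|\le\epsilon$ almost surely.

**Definition 3** (Detectability). The pair $(\mu,\nu)$ is *stably $(n,m,\epsilon)$-detectable* if one valid invariant test has power at least $3/4$ against all pairs of $\epsilon$-distortions $(\mu',\nu')$. It is *robustly $(n,m,\epsilon)$-detectable* if this holds for all pairs with $W(\mu,\mu')\le\epsilon$ and $W(\nu,\nu')\le\epsilon$.

The test may be designed for the given pair. An $\epsilon$-distortion satisfies $W(\mu,\mu')\le3\epsilon$, so robust detectability is the stronger requirement, up to this factor. It additionally allows outliers.

## III. Bounds on the Projection Dimension

We first treat stable tests and then robust tests. Section IV describes the example behind both lower bounds. All proofs are in the appendices.

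**Theorem 1** (Cubic lower bound). *There are universal constants $\epsilon_0>0$ and $n_0$ with the following property. For $m\ge n\ge n_0$ and $d\ge nm^2$, there is a stably $(n,m,\epsilon_0)$-detectable pair with $W(\mu,\nu)\ge1/2$ and*
$$\mathcal PW_k^\kappa(\mu,\nu)\le C\sqrt{\frac{k}{nm^2}}$$
*for every $k$ and every kernel of the form (1).*

Let the columns of $A_k$ be $k$ leading eigenvectors of $\Sigma=\int xx^{\mathrm T}\,\mathrm d(\mu+\nu)$.

**Theorem 2** (Matching upper bound). *Let $\epsilon\in(0,1]$ and $C\epsilon^{-4}nm^2\le k\le d$. Every stably $(n,m,\epsilon)$-detectable pair satisfies*
$$\mathcal PW_k(\mu,\nu)\ge W(A_k^{\mathrm T}\#\mu,\,A_k^{\mathrm T}\#\nu)\ge\epsilon^3/800.$$

For fixed $\epsilon\le\epsilon_0$, the required dimension is therefore of order $nm^2$. Equivalently, with equal sample sizes, a stable test needs order $k^{1/3}$ observations to find a difference that $\mathcal PW_k$ misses, and this many sometimes suffice.

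*Remark 1.* With $N$ observations from each distribution, the threshold in [1, Theorem 1] is at least $2\sqrt{2k/N}$. Its type-II bound applies only when $\mathcal PW_k$ exceeds the threshold. For the pair of Theorem 1 with $m=n$, this requires $N\ge cn^3$ for every choice of $k$.

*Remark 2.* These results concern the populations. Projecting a sample onto its own span loses nothing about that sample. Theorem 1 shows that the populations can nevertheless be close in every subspace of that dimension.

*Remark 3.* The upper bound needs the normalization. Uniform distributions on spheres of radii $1$ and $1/2$ are distinguished by the norm, while their projected distance is at most $\sqrt{k/d}$.

Requiring tolerance of outliers changes the exponent, which then lies strictly between two and three.

**Theorem 3.** *For $n\ge n_0$ and $d\ge n^{9/4}$, there is a robustly $(n,n,\epsilon_0)$-detectable pair with*
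$$\mathcal PW_k^\kappa(\mu,\nu)\le C\sqrt{k/n^{9/4}}$$
*for every $k$ and every kernel of the form (1).*

**Theorem 4.** *For every $\epsilon\in(0,1]$ there is a constant $C(\epsilon)$ such that, if $C(\epsilon)n^{5/2}\le k\le d$, every robustly $(n,n,\epsilon)$-detectable pair satisfies*
$$\mathcal PW_k(\mu,\nu)\ge W(A_k^{\mathrm T}\#\mu,\,A_k^{\mathrm T}\#\nu)\ge c\epsilon^3.$$

## IV. Construction of the Example

Each observation has two parts. A low-dimensional part encodes a vertex of a sparse graph. A high-dimensional part creates an inner product of order $m^{-1/2}$ between adjacent vertices. The sign of that inner product tells whether two observations come from the same distribution.

The graph has degree about $m$. With $K$ vertices, the two samples then contain about $nm^2/K$ adjacent pairs, and a constant number of them suffices.

### A. The Distributions

Let $m$ be large and $m^2\le K\le m^3$. Put $p=m/K$ and $s=\lceil m^{1/4}\rceil$. We call the elements of $[K]$ *labels*.

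**Proposition 1.** *There are a universal constant $C_0\ge1$, unit vectors $u_1,\dots,u_K\in\mathbb R^s$, and a symmetric matrix $S\in\{-1,0,1\}^{K\times K}$ with zero diagonal that have the following properties. Write $a\sim b$ when $S_{ab}\ne0$.*

1. *Every label has between $m/2$ and $2m$ neighbors, and $\|S\|\le C_0\sqrt m$.*
2. *For any families $(v_a)$, $(v'_b)$ in a Euclidean unit ball, and independent uniform labels $a,b$,*
$$\mathbb E\big[\mathbf 1_{a\sim b}|\langle v_a,v'_b\rangle|\big]\le p\,\big(\mathbb E|\langle v_a,v'_b\rangle|+C_0/\sqrt m\big).$$
3. *For every $s\times s$ matrix $L$ with $\|L\|\le1$, all but $1600s$ labels $b$ satisfy $\max_{a\ne b}\langle Lu_a,u_b\rangle\le1/4$.*

For $d\ge K+s$, fix an isometry $A_0:\mathbb R^s\to\mathbb R^d$. In the orthogonal complement of its range, choose unit vectors $w_1,\dots,w_K$ with Gram matrix $I+S/(C_0\sqrt m)$. This matrix lies between $0$ and $2I$, so
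$$\sum_a\langle v,w_a\rangle^2\le2\|v\|^2\qquad\text{for all }v.\tag{2}$$
Define
$$x_a^\pm=(A_0u_a\pm w_a)/\sqrt2,\qquad \mu=\frac1K\sum_a\delta_{x_a^-},\qquad \nu=\frac1K\sum_a\delta_{x_a^+}.$$

**Proposition 2.** *We have $W(\mu,\nu)\ge1/2$, and $\mathcal PW_k^\kappa(\mu,\nu)\le2\sqrt{k/K}$ for every kernel of the form (1).*

### B. Reading the Sign of an Edge

A perturbation of constant size can overwhelm an inner product of order $m^{-1/2}$. We control it by projecting out the span of a training sample. Throughout, any observation of norm greater than $2$ is first replaced by $0$. This does not increase its distance to any unit vector.

**Algorithm 1.** The input is two training blocks $y_1,\dots,y_m$ and $y'_1,\dots,y'_m$.

1. Choose an isometry $\hat A:\mathbb R^s\to\mathbb R^d$ maximizing $\sum_i\max_a\langle\hat Au_a,y_i\rangle$.
2. If exactly one label $a$ has $\sqrt2\langle\hat Au_a,x\rangle>1/2$, set $\ell(x)=a$ and $f(x)=\sqrt2x-\hat Au_a$. Otherwise set $\ell(x)=\bot$ and $f(x)=0$.
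3. Draw $t$ uniformly from $\{0,\dots,m-1\}$. Let $Q$ project onto the orthogonal complement of $f(y'_1),\dots,f(y'_t)$.
4. Return $h(z,x)=S_{\ell(z)\ell(x)}\operatorname{sign}\langle Qf(z),f(x)\rangle$, with $h=0$ if either label is $\bot$.

**Proposition 3.** *For every $\delta\in(0,1/4)$ there is $\epsilon(\delta)>0$ such that the following holds for large $m$. For each $\zeta=\pm1$, let $(b,X^\zeta)$ be a random pair with $b$ uniform and $\mathbb E\|X^\zeta-x_b^\zeta\|\le\epsilon(\delta)$. Train Algorithm 1 on independent copies of $X^+$, and let $(a,Z)$ be a further independent copy of $(b,X^+)$. Define*
$$\mathcal R=\{\ell(Z)=a,\ \ell(X^\zeta)=b,\ h(Z,X^\zeta)=\zeta\}.$$
*Then, with probabilities taken over the training as well,*
$$\mathbb P(\ell(X^\zeta)\ne b)\le\delta,\qquad \mathbb P(a\sim b,\ \mathcal R^c)\le C\delta p.$$

### C. The Tests

Both tests train $h$ on $2m$ observations from the second sample and set aside $m$ more, denoted by $z_1,\dots,z_m$. They then use $n$ fresh observations $X_j^-$ from the first sample and $n$ fresh observations $X_j^+$ from the second.

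The *stable test* computes $N^\zeta=\sum_{i,j}h(z_i,X_j^\zeta)$ and rejects when $N^-<0<N^+$.

Outliers can create many false edges and cancel these sums. The *robust test* instead sets $\psi(x)=(i,h(z_i,x))$ for the first $i$ with $h(z_i,x)\ne0$, and $\psi(x)=0$ if there is no such $i$. It applies the discrete closeness test of [14] to the samples $\psi(X_j^-)$ and $\psi(X_j^+)$.

Neither test uses $A_0$ or the vectors $w_a$. Their guarantees therefore hold for every rotated copy of the pair. Averaging over a uniformly random orthogonal transformation of the data makes them invariant.

## V. Conclusion

The projected Wasserstein distance captures every stably detectable difference once $k$ reaches order $nm^2$, and no smaller order suffices. Kernel projections cannot lower this order, and principal components attain it. We have not closed the gap between $n^{9/4}$ and $n^{5/2}$ for tests that tolerate outliers. We have also not optimized the dependence on $\epsilon$ or the running time of the competing tests.

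## Appendix A: Proof of the Lower Bounds

**Lemma 1** (Known results).

1. *[23] If a $K\times K$ matrix has independent, symmetrically distributed entries in $[-1,1]$ with variances at most $p$, its expected operator norm is at most $C(\sqrt{Kp}+\sqrt{\log K})$.*
2. *[24] For $1$-Lipschitz $g:\mathbb R^s\to\mathbb R$, bounded $\mathcal T\subset(\mathbb R^s)^N$, and independent uniform signs,*
$$\mathbb E\sup_{t\in\mathcal T}\sum_i\sigma_ig(t_i)\le\sqrt2\,\mathbb E\sup_{t\in\mathcal T}\sum_{i,j}\sigma_{ij}t_{ij}.$$
3. *[14] For two distributions on $N$ points, equality can be distinguished from $\ell_1$ distance at least $\theta$, with errors at most $0.1$, using $C\max\{N^{2/3}\theta^{-4/3},N^{1/2}\theta^{-2}\}$ observations from each.*

*Proof of Proposition 1.* For $a<b$, independently let $S_{ab}$ be a uniform sign with probability $p$ and zero otherwise. Chernoff's inequality gives the degree bounds with probability $1-o(1)$. Let $S^{\mathrm{up}}$ be the upper triangular part of $S$. Lemma 1(1) gives $\mathbb E\|S^{\mathrm{up}}\|\le C\sqrt m$. By symmetrization and Lemma 1(2) with $s=1$,
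$$\mathbb E\sup_{v,v'}\sum_{a<b}(\mathbf 1_{a\sim b}-p)|\langle v_a,v'_b\rangle|
\le2\sqrt2\,\mathbb E\sup_{v,v'}\sum_{a<b}S_{ab}\langle v_a,v'_b\rangle
\le2\sqrt2K\,\mathbb E\|S^{\mathrm{up}}\|.$$
The same bound holds for $a>b$. Markov's inequality and division by $K^2$ give properties 1 and 2 with positive probability.

Choose the $u_a$ independently and uniformly on the sphere, and fix $L$. Given $u_1,\dots,u_{b-1}$, the probability that $\langle Lu_a,u_b\rangle>1/8$ for some $a<b$ is at most $Ke^{-s/128}$. The probability that this happens for at least $800s$ labels $b$ is therefore at most
$$(K^2e^{-s/128})^{800s}\le e^{-3s^2},$$
because $s\gg\log K$. Reversing the order handles $a>b$. The operator-norm unit ball has a $1/8$-net of size at most $17^{s^2}$, and a union bound proves property 3. ∎

*Proof of Proposition 2.* Put $U_{ab}=\langle u_a,u_b\rangle$ and $V_{ab}=\langle w_a,w_b\rangle$. Then $\|x_a^+-x_b^-\|^2=2-U_{ab}+V_{ab}\ge1/4$, which gives the first claim.

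Let $\Delta_a=\Phi(x_a^+)-\Phi(x_a^-)$. Expanding (1) gives $\langle\Delta_a,\Delta_b\rangle=V_{ab}\Psi_{ab}$, where
$$\Psi_{ab}=4\sum_jc_j2^{-j}\sum_{i\text{ odd}}\binom jiU_{ab}^{\,j-i}V_{ab}^{\,i-1}.$$
By the Schur product theorem, $\Psi\succeq0$. Its diagonal entries are at most $2$. Since $2I-V\succeq0$, the same theorem shows that the Gram matrix of the $\Delta_a$ is at most $4I$. Thus $\sum_a\|A^{\mathrm T}\Delta_a\|^2\le4k$ for every orthonormal $k$-frame $A$. Coupling $x_a^-$ with $x_a^+$ finishes the proof. ∎

*Proof of Proposition 3.* Write $\epsilon=\epsilon(\delta)$.

**Step 1: Recover the labels.** Put $L=A_0^{\mathrm T}\hat A$. For every label $b'$,
$$\big|\sqrt2\langle\hat Au_{b'},X^\zeta\rangle-\langle Lu_{b'},u_b\rangle\big|\le\|\hat A^{\mathrm T}w_b\|+\sqrt2\|X^\zeta-x_b^\zeta\|.\tag{3}$$
By (2), $\sum_b\|\hat A^{\mathrm T}w_b\|^2\le2s$.

The function $g(v)=\max_{b'}\langle u_{b'},v\rangle$ is $1$-Lipschitz. Apply Lemma 1(2) and maximize over each column of $A$ separately. This bounds the Rademacher complexity of the class $\{y\mapsto g(A^{\mathrm T}y)\}$ on the ball of radius $2$ by $2\sqrt2s/\sqrt m$. Symmetrization and the optimality of $\hat A$ give
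$$\mathbb Eg(\hat A^{\mathrm T}X^+)\ge\mathbb Eg(A_0^{\mathrm T}X^+)-4\sqrt2s/\sqrt m.$$
Since $\sqrt2\,\mathbb Eg(A_0^{\mathrm T}X^+)\ge1-\sqrt2\epsilon$, it follows from (3) that
$$\mathbb E\max_{b'}\langle Lu_{b'},u_b\rangle\ge1-3\epsilon-o(1).$$

This maximum is at most $1$. For small $\epsilon$ and large $m$, Markov's inequality and Proposition 1(3) therefore show that, with probability at least $1-\delta$,
$$\max_{b'\ne b}\langle Lu_{b'},u_b\rangle\le\tfrac14,\qquad \langle Lu_b,u_b\rangle\ge1-\tfrac{\delta^2}8,\qquad \|\hat A^{\mathrm T}w_b\|\le\tfrac\delta8,\qquad\|X^\zeta-x_b^\zeta\|\le\tfrac\delta8.$$
On this event, (3) gives $\ell(X^\zeta)=b$. Also $\|(\hat A-A_0)u_b\|\le\delta/2$, so $\|f(X^\zeta)-\zeta w_b\|\le\delta$. Call an observation *good* if it has these two properties.

**Step 2: Remove heavy directions.** Condition on the first training block, and write $Q_t$ for the projector at time $t$. Since $\|f\|\le4$, every fixed vector $v$ satisfies
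$$\|Q_tv\|^2-\|Q_{t+1}v\|^2\ge\tfrac1{16}\langle Q_tv,f(y'_{t+1})\rangle^2.$$
Taking expectations and summing over $t$ gives
$$\mathbb E\langle Qv,f(Z)\rangle^2\le16\|v\|^2/m.\tag{4}$$

**Step 3: Bound the error on an edge.** Set $v=f(Z)-w_a$ if $Z$ is good, and $v=0$ otherwise. Define $v'$ from $f(X^\zeta)-\zeta w_b$ in the same way. When both observations are good,
$$\langle Qf(Z),f(X^\zeta)\rangle-\zeta\langle w_a,w_b\rangle
=-\zeta\langle(I-Q)w_a,w_b\rangle+\langle w_a,Qv'\rangle+\zeta\langle Qv,w_b\rangle+\langle Qv,v'\rangle.$$
We bound the expected absolute value of each term, multiplied by $\mathbf 1_{a\sim b}$.

- The projector $I-Q$ has rank at most $m$, so (2) gives $\mathbb E\|(I-Q)w_a\|^2\le2m/K$. By the degree bound, the first term contributes at most $4pm/K\le4p/m$.
- Given $(b,v',Q)$, Cauchy–Schwarz and (2) give $K^{-1}\sum_{a\sim b}|\langle w_a,Qv'\rangle|\le2\delta p/\sqrt m$. This bounds the second term, and the third is symmetric.
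- Given the training, draw one $v_a$ and one $v'_b$ for every label, independently from the conditional laws of $v$ and $v'$. Apply Proposition 1(2) to $Qv_a/\delta$ and $v'_b/\delta$, and average. The fourth term contributes at most $p\,(\mathbb E|\langle Qv,v'\rangle|+C_0\delta^2/\sqrt m)$.

The vector $v'$ does not depend on the second training block. Hence (2) and (4) give
$$\mathbb E|\langle Qv,v'\rangle|\le\mathbb E|\langle f(Z),Qv'\rangle|+\mathbb E|\langle w_a,Qv'\rangle|\le\frac{4\delta}{\sqrt m}+\delta\sqrt{\frac2K}.$$
For large $m$, the four contributions sum to at most $C\delta p/\sqrt m$.

On an edge, $\langle w_a,w_b\rangle=S_{ab}/(C_0\sqrt m)$. By Markov's inequality, the probability that $a\sim b$, both observations are good, and $h\ne\zeta$ is at most $C\delta p$. The probability that $a\sim b$ and one observation is not good is at most $4\delta p$. ∎

The tests use at most $4m$ observations from the second sample. In the next two proofs, replacing $(n,m)$ by $(\lfloor n/4\rfloor,\lfloor m/4\rfloor)$ gives the stated sample sizes. Proposition 2 then supplies the bounds on the distances.

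*Proof of Theorem 1.* Take $K=\lfloor nm^2/10^4\rfloor$, and put $\Lambda=nmp\ge10^4$. Under $H_0$, the variables $N^-$ and $N^+$ are i.i.d. given the training and the $z_i$. Thus $\mathbb P(N^-<0<N^+)\le1/4$.

Under an $\epsilon_0$-distortion, each observation lies within $\epsilon_0$ of $x_{b^*}^\zeta$, where no value of $b^*$ has probability above $1/((1-\epsilon_0)K)$. Couple $b^*$ with a uniform label $b$ so that $\mathbb P(b\ne b^*)\le\epsilon_0$. Proposition 3 applies if $3\epsilon_0\le\epsilon(\delta)$. We also take $\epsilon_0\le\min\{\delta,1/12\}$.

Call a label $b$ *exceptional* if it violates Proposition 1(3) for $L=A_0^{\mathrm T}\hat A$, or if $\|\hat A^{\mathrm T}w_b\|>1/8$. There are at most $Cs$ such labels. With probability $1-O(ms/K)=1-o(1)$, no observation outside the training blocks has an exceptional starred label. On this event, (3) shows that each is decoded as its starred label or as $\bot$.

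Fix $\zeta$, and let $a_i$ and $b_j$ be the uniform labels of $z_i$ and $X_j^\zeta$. The number $J$ of pairs with $a_i\sim b_j$ satisfies
$$\mathbb EJ\ge\Lambda/2,\qquad \operatorname{Var}J\le2\Lambda+4nm(n+m)p^2\le10\Lambda.$$
So $J\ge\Lambda/4$ with probability at least $0.98$.

Call a pair *faulty* if $\zeta h(z_i,X_j^\zeta)\ne\mathbf 1_{a_i\sim b_j}$. When there are no exceptional labels, a fault implies one of two events.

- We have $a_i\sim b_j$ and $\mathcal R$ fails. This has probability at most $C\delta p$.
- We have $a_i^*\sim b_j^*$ and $(a_i^*,b_j^*)\ne(a_i,b_j)$. This has probability at most $8\epsilon_0p$.

For a small universal $\delta$, there are fewer than $\Lambda/8$ faults with probability at least $0.98$. Each fault lowers the sum by at most $2$, so $\zeta N^\zeta>0$ with probability at least $0.96$. A union bound over $\zeta$ gives power at least $0.92$. ∎

*Proof of Theorem 3.* Take $n=m$ and $K=\lfloor c_1m^{9/4}\rfloor$, and put $\beta=mp\ge m^{-1/4}/c_1$. Optimal couplings provide uniform labels as in Proposition 3.

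Let $\phi_i(x)=h(z_i,x)$ if $\ell(z_i)=a_i$ and $i$ is the index selected by $\psi(x)$. Otherwise let $\phi_i(x)=0$. Given the training and all pairs $(a_i,z_i)$, the sum $\phi=\sum_i\phi_i$ is a function of $\psi$ with $|\phi|\le1$.

Call $i$ *faulty* if $\zeta\phi_i(X^\zeta)\ne\mathbf 1_{a_i\sim b}$. A fault implies one of three events.

- We have $a_i\sim b$ and $\mathcal R$ fails. This has probability at most $C\delta p$.
- We have $\ell(X^\zeta)\ne b$ and $a_i\sim\ell(X^\zeta)$. This has probability at most $2\delta p$, because $a_i$ is uniform and independent of $(b,\ell(X^\zeta))$.
- We have $a_i\sim b$ and $b\sim\ell(z_j)$ for some $j\ne i$. Averaging over $a_i$ and then over $b$ bounds this probability by $4mp^2$.

The expected number of faults is thus at most $(C\delta+4\beta)\beta$. Take $\delta$ small and $m$ large. With probability at least $0.9$ over the training and the pairs $(a_i,z_i)$, the conditional expected number of faults is at most $\beta/8$ for both values of $\zeta$.

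The conditional expectation of $\sum_i\mathbf 1_{a_i\sim b}$ is always at least $\beta/2$. On the event above, therefore, $\zeta\,\mathbb E\phi(X^\zeta)\ge\beta/4$ for both signs, and
$$\|\psi\#\mu'-\psi\#\nu'\|_1\ge\beta/2.$$
The map $\psi$ takes at most $2m+1$ values. By Lemma 1(3), $C\max\{c_1^{4/3},c_1^2\}\,m$ observations suffice, which is at most $m$ for small $c_1$. The power is then at least $0.81$. Under $H_0$ the two push-forwards coincide, so the type-I error is at most $0.1$. ∎

## Appendix B: Proof of the Upper Bounds

Both proofs assume that the projected distance is small. We then construct admissible alternatives and null distributions whose Gram matrices have total variation distance less than $1/2$. This contradicts Definition 3, also when the distributions are chosen at random.

**Lemma 2.** *Let $0<\eta\le1/2$, and let $M\le\eta^3k/100$ be a positive integer. Suppose that $W(A_k^{\mathrm T}\#\mu,A_k^{\mathrm T}\#\nu)\le\eta^3/100$. Then there are mutually orthogonal subspaces $H,H',E$ with $\dim E=M$, and a random triple $(u,w^-,w^+)\in H\times H'\times H'$, such that*
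$$\|w^-\|=\|w^+\|,\qquad\|u+w^\pm\|\le1,\qquad\|\mathbb E\,w^\pm(w^\pm)^{\mathrm T}\|\le4/k.$$
*The laws of $u+w^-$ and $u+w^+$ are $\eta$-distortions of $\mu$ and $\nu$, respectively.*

*Proof.* Since $\operatorname{tr}\Sigma=2$, its $j$th eigenvalue is at most $2/j$. Put $\Pi=A_kA_k^{\mathrm T}$. Let $E$ be spanned by the last $M$ columns of $A_k$, with projector $\Pi_E$. Lift an optimal coupling of the projections to a coupling $(X,Y)$ of $\mu$ and $\nu$.

We have $\mathbb E\|\Pi_EX\|^2\le4M/k$. By Markov's inequality, the event
$$\|\Pi(X-Y)\|\le\eta^2/50,\qquad\|\Pi_EX\|\le\eta/2$$
has probability at least $1-\eta$. Condition on it.

Because $X$ and $Y$ are unit vectors, the squared lengths of $(I-\Pi)X$ and $(I-\Pi)Y$ differ by at most $\eta^2/25$. Their lengths therefore differ by at most $\eta/5$. Shrink the longer vector to the length of the shorter, and call the results $w^-$ and $w^+$. Put $u=(\Pi-\Pi_E)X$.

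Each point moves by at most $\eta^2/50+\eta/2+\eta/5\le\eta$. Conditioning at most doubles the second-moment matrices, and shrinking does not increase them. ∎

**Lemma 3.** *Let $V$ be the Gram matrix of $N$ independent standard Gaussian vectors in $\mathbb R^M$, where $M\ge50N$. For every symmetric matrix $\Delta$ with zero diagonal,*
$$\mathrm{TV}(V,V+\Delta)\le\|\Delta\|_F/\sqrt M.$$

*Proof.* The density of $V$ is proportional to $\det(V)^{(M-N-1)/2}e^{-\operatorname{tr}V/2}$ on positive definite matrices. Its extension by zero is continuously differentiable. Integrating its derivative along $\Delta$, and using $\operatorname{tr}\Delta=0$, gives
$$\mathrm{TV}(V,V+\Delta)\le\tfrac14(M-N-1)\,\mathbb E|\operatorname{tr}(V^{-1}\Delta)|.$$
Conjugation by diagonal sign matrices shows that the entries of $V^{-1}$ above the diagonal are centered and uncorrelated. Each has variance $[(M-N)(M-N-1)(M-N-3)]^{-1}$ [25]. By Cauchy–Schwarz, the right side is at most $\|\Delta\|_F/\sqrt{8(M-N-3)}$. ∎

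*Proof of Theorem 2.* Suppose the conclusion fails, and apply Lemma 2 with $\eta=\epsilon/2$ and $M=100m$. Let $\xi$ be standard Gaussian in $E$, and put $\sigma=\epsilon/(4\sqrt M)$. Let $\mu'$ and $\nu'$ be the laws of $u+w^-+\sigma\xi$ and $u+w^++\sigma\xi$, with $\xi$ replaced by zero when $\|\xi\|>2\sqrt M$. These are $\epsilon$-distortions. Ignoring the replacement costs at most $4me^{-50m}$ in total variation.

Generate the samples under $(\mu',\nu')$ and $(\nu',\nu')$ from the same $n+m$ triples. Before noise is added, their Gram matrices differ by a matrix $R$ with zero diagonal. Only the first $n$ rows and columns can be nonzero. Each entry has second moment at most $16/k$, so $\mathbb E\|R\|_F^2\le64nm/k$.

The noise adds $\sigma^2V$ to each Gram matrix. Condition on the triples and apply Lemma 3. The total variation distance is at most
$$\frac{\mathbb E\|R\|_F}{\sigma^2\sqrt M}+4me^{-50m}\le\frac{1280}{\epsilon^2}\sqrt{\frac{nm^2}{k}}+4me^{-50m}.$$
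This is less than $1/2$ when the constant in the theorem is large enough. ∎

*Proof of Theorem 4.* In this proof, constants may depend on $\epsilon$. A test can ignore observations, so we may assume that $n$ is large in terms of $\epsilon$. Put
$$\delta=\epsilon/20,\qquad\alpha=(1-2\delta)^2/\delta^2,\qquad P=100n^2.$$
Suppose that $W(A_k^{\mathrm T}\#\mu,A_k^{\mathrm T}\#\nu)\le\delta^3/100$, and apply Lemma 2 with $\eta=\delta$ and $M=4P$. We now call $z=(u,w^-,w^+)$ a *label* and denote its law by $\lambda$. The first sample is group $-$ and the second is group $+$.

Let $R^{\zeta\zeta'}(z,z')$ equal $\langle w^\zeta(z),w^{\zeta'}(z')\rangle$ when this has absolute value at most $n^{-1/8}$, and zero otherwise. Put $\theta=\sum_{\zeta,\zeta'}(R^{\zeta\zeta'})^2$. For every $z$,
$$\int R^{\zeta\zeta'}(z,z')^2\,\mathrm d\lambda(z')\le\frac4k,\qquad\int\theta(z,z')\,\mathrm d\lambda(z')\le\frac{16}k.\tag{5}$$
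Before truncation, the integral operator on $L^2(\lambda)$ has norm at most $4/k$. By the Schur test, the removed part has norm at most $4n^{1/8}/k$. Hence each $R^{\zeta\zeta'}$ has operator norm at most $8n^{1/8}/k$.

We use one kind of outlier to cancel the means of these inner products, and a second kind to hide what remains.

**Step 1: Construct three independent ingredients.** They occupy mutually orthogonal subspaces of $E$.

*Compensators.* Draw $P$ independent labels for each group. Let $B$ be the $2P\times2P$ matrix with zero diagonal and entries $B_{ll'}=R^{\zeta_l\zeta_{l'}}(z_l,z_{l'})$. Let $v_l$ be the columns of $\delta I-\alpha B/(2\delta)$. For $l\ne l'$,
$$\langle v_l,v_{l'}\rangle=-\alpha B_{ll'}+\frac{\alpha^2}{4\delta^2}(B^2)_{ll'}.\tag{6}$$
Given $z_l$ and $z_{l'}$, the summands of $(B^2)_{ll'}$ are independent. We bound their variances using (5), and their means using the operator norm times the Hilbert–Schmidt norm. This gives
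$$\mathbb E(B^2)_{ll'}^2\le2P\Big(\frac4k\Big)^2+(2P)^2\Big(\frac{8n^{1/8}}k\Big)^2\frac4k\le\frac{Cn^2}{k^2}.\tag{7}$$
Given $z_l$, the sum $\sum_{l'}B_{ll'}^2$ has mean $o(1)$ and independent terms bounded by $n^{-1/4}$. By Bernstein's inequality, all $\|v_l\|\le2\delta$ with probability $1-o(1)$.

*Decoys.* Let $\bar\theta=\iint\theta\,\mathrm d\lambda\,\mathrm d\lambda$. Draw $n$ independent ordered pairs of labels from $(\theta/\bar\theta)\,\lambda\otimes\lambda$. If $\bar\theta=0$, use $\lambda\otimes\lambda$; Steps 4 and 5 are then unnecessary. For each pair, draw $(\gamma,\zeta,\zeta')$ uniformly from $\{1,0,-\alpha\}\times\{\pm\}^2$. Give its endpoints vectors of length $\delta$ with inner product $\gamma R^{\zeta\zeta'}(z,z')$. Different pairs use orthogonal planes. This is possible because $\alpha n^{-1/8}\le\delta^2$.

*Noise.* Put $J=100n$ and $r=\lceil\ln n\rceil$. For each level $t\le r$, draw a symmetric $J\times J$ matrix $g^t$ with zero diagonal and independent standard Gaussian entries above it. With probability $1-o(1)$, all these matrices have norm at most $3\sqrt J$. Choose unit vectors $\xi_1^t,\dots,\xi_J^t$ with Gram matrix $I+g^t/(3\sqrt J)$, using orthogonal subspaces for different levels.

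**Step 2: Define the hypotheses.** Under the alternative, an observation from group $\zeta$ receives a label and a vector $v$ as follows.

- With probability $1-2\delta$, it is *ordinary*. It has a fresh label and $v=w^\zeta$.
- With probability $\delta$, it is a uniformly chosen compensator of its group.
- With probability $\delta$, it is a uniformly chosen decoy endpoint.

The observation is
$$u+v+\delta\sum_{t\le r}2^{-t/2}\xi^t_{\iota_t}+\sqrt{\|w^+\|^2+4\delta^2-\|v\|^2}\;e_j.$$
Here the indices $\iota_t$ are independent and uniform in $[J]$, and $e_j$ is uniform among $P$ further orthonormal vectors in $E$.

Ordinary points move by at most $3\delta$, and all points have norm at most $2$. Including the distortion from Lemma 2, the resulting distributions are within Wasserstein distance $12\delta\le\epsilon$ of $\mu$ and $\nu$.

The null distribution follows the same recipe, except that every non-decoy has a fresh label and $v=0$. If a norm bound in Step 1 fails, we use $(\mu,\nu)$ and $(\nu,\nu)$ instead.

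**Step 3: Reduce to independent Gaussian noise.** Consider a pair $e=\{i,j\}$ of observations. Call a level *private* for $e$ if each of their two indices occurs only once in the sample at that level. Levels fail to be private independently, each with probability at most $1/25$.

Let $t(e)$ be the first private level, or $r$ if there is none. Put $\tau_e=\delta^22^{-t(e)}/(3\sqrt J)$. Then
$$\mathbb E\tau_e^{-4}\le Cn^2\sum_{t\ge1}16^t\,25^{-(t-1)}\le Cn^2.\tag{8}$$
With probability $1-o(1)$, every pair has a private level. The Gaussian entry selected at that level affects no other pair.

Suppose also that the padding vectors $e_j$ are distinct. Then the Gram matrix is the same randomized function, under both hypotheses, of the labels, the indices $\iota$, and the variables
$$G_e=\langle v_i,v_j\rangle+\tau_eg_e,\qquad g_e\ \text{i.i.d. }\mathcal N(0,1).$$
It suffices to compare the laws of these data.

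We make three further changes. We sample compensators without replacement, so that all non-decoy labels are independent. We truncate the inner products between ordinary points at $n^{-1/8}$, which changes the data with probability $O(n^{9/4}/k)$. Finally, we drop the last term of (6). By (7), (8), and the total variation bound for a Gaussian shift, this last change costs at most $Cn^{5/2}/k$.

The reductions so far cost at most $0.05+o(1)+Cn^{5/2}/k$ in total variation. For non-decoy pairs, the alternative now has
$$G_e=\gamma_eR^{\zeta_i\zeta_j}(z_i,z_j)+\tau_eg_e.$$
The coefficient $\gamma_e$ is $1$ for two ordinary points, $-\alpha$ for two compensators, and $0$ otherwise. Our choice of $\alpha$ gives $\mathbb E\gamma_e=0$. Under the null these entries are pure noise. Everything else has the same law under both hypotheses.

**Step 4: Make the entries independent.** Condition on the labels, the indices, and all decoy information. The types of the non-decoys remain i.i.d. Put $\omega_e=\theta(z_i,z_j)/\tau_e^2$.

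Let $Y_e$ be the pair of types at $e$, with law $\pi$. Let $F_{e,y}$ be the law of $G_e$ given $Y_e=y$, and put $F_e=\sum_y\pi_yF_{e,y}$. We claim that
$$\chi^2(F_{e,y}\|F_e)\le C\omega_e.$$
For $\omega_e\ge1$, this follows from $F_{e,y}\le CF_e$. For $\omega_e\le1$, it follows from convexity and the formula for the $\chi^2$ divergence between Gaussians.

For any other law $\pi'$, the triangle inequality in $L^2(F_e)$ and Pinsker's inequality give
$$\mathrm{KL}\Big(\sum_y\pi'_yF_{e,y}\,\Big\|\,F_e\Big)\le C\omega_e\|\pi'-\pi\|_1^2\le C\omega_e\,\mathrm{KL}(\pi'\|\pi).$$
Take $\pi'$ to be the posterior given the other entries $G_{-e}$. In terms of mutual information,
$$I(G_e;G_{-e})\le C\omega_e\,I(Y_e;G_{-e})\le C\omega_e\sum_{f:\,|f\cap e|=1}\omega_f.$$
The last inequality follows by revealing all other types and using the Gaussian formula for relative entropy.

By the chain rule, the relative entropy between the joint law of these entries and $\prod_eF_e$ is at most $\sum_eI(G_e;G_{-e})$. Its expectation is at most $Cn^5/k^2$, by (5) and (8). We may therefore replace the joint law by $\prod_eF_e$ at a further cost of $Cn^{5/2}/k$.

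**Step 5: Hide each entry among the decoys.** Let $N_e=\mathcal N(0,\tau_e^2)$. Let $q_e$ be the law of the entry of a decoy pair with the same labels and noise level. Identifying these laws with their densities, we have
$$\int\frac{(F_e-N_e)^2}{q_e}\le C\omega_e^2,\qquad\text{and hence}\qquad\mathrm{TV}(F_e,N_e)\le C\omega_e.\tag{9}$$
For $\omega_e\ge1$, this holds because $F_e,N_e\le12q_e$. For $\omega_e\le1$, use $q_e\ge N_e/3$ and
$$\chi^2(F_e\|N_e)=\mathbb E\exp\big(\gamma_e\gamma'_e\,R^{\zeta_i\zeta_j}(z_i,z_j)^2/\tau_e^2\big)-1\le C\omega_e^2,$$
where $\gamma'_e$ is an independent copy of the centered variable $\gamma_e$.

Both data laws are exchangeable within each group. It therefore suffices to consider a function $T$ of the data, with values in $[0,1]$, that has the same symmetry. Condition on which observations are decoys and which endpoints they select. Replace $F_e$ by $N_e$ for one non-decoy pair $e=(i,j)$ at a time.

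The change in $\mathbb ET$ is, up to sign, $\mathbb E^*[T\varphi_e]$, where
$$\varphi_e=\frac{\bar\theta}{\theta(z_i,z_j)}\cdot\frac{F_e-N_e}{q_e}(G_e).$$
Under $\mathbb E^*$, the triple $(z_i,z_j,G_e)$ has the law of a decoy pair, and all other conditional laws are unchanged. Given the indices, $\varphi_e$ is centered. Equations (5), (8), and (9) give $\mathbb E^*\varphi_e^2\le Cn^2/k^2$.

Next replace all other entries involving $i$ or $j$ by pure noise. Average over the other labels using (5), and apply (8), (9), and Cauchy–Schwarz. The resulting change in $\mathbb E^*[T\varphi_e]$ is at most
$$C\sum_{f:\,|f\cap e|=1}\mathbb E^*\big[|\varphi_e|\,\omega_f\big]\le Cn^3/k^2.$$

Let $D$ count the decoy pairs whose endpoints are each selected exactly once, the first in group $\zeta_i$ and the second in group $\zeta_j$. After the replacement, exchanging $(i,j)$ with any such pair, together with the indices $\iota$, preserves the law of the data. It also preserves $T$.

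We can therefore replace $\varphi_e$ by its average over these $D+1$ pairs. Given the indices, the terms of this average are independent and centered. Hence
$$|\mathbb E^*[T\varphi_e]|\le\frac{Cn}{k\sqrt{D+1}}.$$

Each other observation selects a given endpoint with probability $\delta/(2n)$, so $\mathbb ED\ge cn$. Changing one selection changes $D$ by at most $2$, so $\operatorname{Var}D\le Cn$ by the Efron–Stein inequality. Chebyshev's inequality now gives $\mathbb E(D+1)^{-1/2}\le C/\sqrt n$.

Sum over the fewer than $2n^2$ pairs and add the costs of Steps 3 and 4. The total variation distance between the two Gram matrices is at most
$$0.05+o(1)+C\Big(\frac{n^{5/2}}k+\frac{n^5}{k^2}\Big).$$
This is less than $1/2$ when $k\ge C(\epsilon)n^{5/2}$, which contradicts robust detectability. ∎
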